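\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{Exact criteria for dual attainment in\\ capacity constrained optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In capacity constrained optimal transport, two probability densities $f$ and $g$ are coupled at least cost by a joint density lying below a given function $\bar h$. Korman, McCann and Seis showed that the dual problem has an integrable solution if $f,g,\bar h$ are continuous and positive on compact sets and the problem stays feasible when $\bar h$ is divided by some $\eta>1$.

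We replace these hypotheses by necessary and sufficient ones. With no assumption of continuity, compactness or positive capacity, dual attainment holds for all integrable costs exactly when a Cheeger constant of the data is positive. Its reciprocal is the best constant in the $L^1$ estimate for the potentials. For data which include those of Korman, McCann and Seis, we also find the exact criteria for costs in $L^p$, $1<p\le\infty$, and for continuous costs. Each is strictly weaker than their condition $\eta>1$.

Some condition is needed even for the quadratic cost: in three or more dimensions there are smooth positive feasible data for which it has no measurable potentials.
\end{abstract}

\section{Introduction}

The Monge--Kantorovich problem asks for the cheapest way to couple a distribution $f$ of supply with a distribution $g$ of demand. Much of what is known about its solutions comes from the dual linear program, whose optimizers are Lagrange multipliers for the marginal constraints. In the capacity constrained problem, studied by Korman and McCann \cite{KM15,KM13}, the joint density must also lie below a given function $\bar h$. The equality of the primal and dual values is then due to Levin; see \cite[Theorem 4.6.14]{RR} and \cite{KMS2}. Attainment of the dual value is more delicate, because the capacity may dictate part of the coupling whatever the cost.

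Korman, McCann and Seis \cite{KMS} proved attainment for continuous positive data on compact sets under a Slater condition. As far as we know, theirs is still the strongest existence theorem for these multipliers. Later work treats the primal problem on general spaces \cite{Do,Bo}, feasibility and duality for flows on measurable spaces \cite{Lo}, abstract dual problems posed in a bidual space \cite{ES}, and the equality of primal and dual values for constrained barycenters \cite{Ga}. In this paper we determine exactly when the multipliers exist.

Let $X\subset\R^m$ and $Y\subset\R^n$ be Borel sets, possibly unbounded, carrying probability densities $f$ and $g$. After discarding the points where these vanish, we have $f,g>0$. Let $\bar h:X\times Y\to[0,\infty)$ be integrable on bounded sets, with marginals $\bar f=\int\bar h\,dy$ and $\bar g=\int \bar h\,dx$. Let $\Gamma=\Gamma^{\bar h}(f,g)$ be the set of densities $0\le h\le\bar h$ with marginals $f$ and $g$. \emph{We assume throughout that $\Gamma\neq\emptyset$.} All sets and functions are Borel, and $L^p(w)$ is the Lebesgue space with weight $w$. We say that two sets \emph{meet} if their intersection has positive measure.

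For a surplus $s\in L^1(\bar h)$, the negative of the cost, the primal value and the dual functional are
\begin{align*}
I^*&:=\sup_{h\in\Gamma}\iint sh\,dxdy,\\
I(u,v)&:=\iint[s(x,y)+u(x)+v(y)]_+\,\bar h\,dxdy-\int uf\,dx-\int vg\,dy,
\end{align*}
where $(u,v)\in L^1(f)\oplus L^1(g)$. One always has $I\ge I^*$, and $\inf I=I^*$ when $\bar h$ is integrable. \emph{Dual attainment} means that $I(u,v)=I^*$ for some such pair. We call real-valued functions $u,v$, integrable or not, \emph{potentials} for $s$ if for some $h\in\Gamma$ we have, almost everywhere,
\begin{equation}\label{CS}
s+u+v\le0\ \text{ on }\{h<\bar h\},\qquad s+u+v\ge0\ \text{ on }\{h>0\}.
\end{equation}
Dual attainment is equivalent to the existence of integrable potentials, and any pair of potentials characterizes all primal maximizers through \eqref{CS}; see Proposition \ref{P:CS}.

The main theorem of \cite{KMS} assumes that $X,Y$ are compact, that $f,g,\bar h$ are continuous and strictly positive, and that
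\begin{equation}\label{Slater}
\Gamma^{\bar h/\eta}(f,g)\ne\emptyset\quad\text{for some }\eta>1.
\end{equation}
It concludes that dual attainment holds for every $s\in L^1(X\times Y)$.

Our criteria involve \emph{cuts}, that is, pairs of sets $A\subset X$, $B\subset Y$. The \emph{slack} of a cut is
\begin{equation}\label{slack}
D(A,B):=1+\iint_{A\times B}\bar h-\int_Af-\int_Bg=\iint_{A\times B}(\bar h-h)+\iint_{A^c\times B^c}h,
\end{equation}
where the second expression is valid for every $h\in\Gamma$. The classical feasibility criterion \cite{Ke,St,Le} says that an integrable capacity admits a coupling if and only if the first expression is non-negative for all cuts. A cut is \emph{tight} if $D(A,B)=0$, and \emph{trivial} if $\bar h=0$ a.e.\ on $(A\times B)\cup(A^c\times B^c)$. The cuts $(X,\emptyset)$ and $(\emptyset,Y)$ are trivial, and up to null sets they are the only trivial ones when $\bar h>0$. Our first condition is
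\begin{equation}\label{S}
\text{every tight cut is trivial.}\tag{S}
\end{equation}
By \eqref{slack}, it holds as soon as some $h\in\Gamma$ satisfies $0<h<\bar h$ a.e.\ on $\{\bar h>0\}$. Its quantitative version is the positivity of the \emph{Cheeger constant}
\[
\kappa:=\inf_{(A,B)\text{ non-trivial}}\frac{D(A,B)}{d(A,B)},
\]
where
\[
d(A,B):=\inf_{(A',B')\text{ trivial}}\Big(\int_{A\triangle A'}f+\int_{B\triangle B'}g\Big).
\]
Finally, a cut defines a function $\rho$ on the disjoint union of $X$ and $Y$ by
\[
\rho(x):=\frac1{f(x)}\int_B\bar h(x,y)\,dy-1,\qquad \rho(y):=1-\frac1{g(y)}\int_A\bar h(x,y)\,dx.
\]
We call the cut \emph{pinched} if it is tight and, for one choice of sign, the set $\{0<\pm\rho<\delta\}$ meets both $X$ and $Y$ for every $\delta>0$.

Below, $\epsilon$ and $K$ are positive constants and $fg$ stands for $f(x)g(y)$.

\begin{main}[Theorems \ref{T:exist}, \ref{T:bounded}, \ref{T:necessary} and \ref{T:pinched}]\
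\begin{enumerate}
\item[(a)] Every $s\in L^1(\bar h)$ has potentials if and only if \eqref{S} holds.
\item[(b)] Dual attainment holds for every $s\in L^1(\bar h)$ if and only if $\kappa>0$. In that case there are potentials with
\begin{equation}\label{L1bound}
\|u\|_{L^1(f)}+\|v\|_{L^1(g)}\le\kappa^{-1}\|s\|_{L^1(\bar h)},
\end{equation}
and no smaller constant works for all $s$.
\item[(c)] Let $\bar h\le Kfg$ and $1\le q\le p<\infty$. Every $s\in L^p(\bar h)$ has potentials in $L^q(f)\oplus L^q(g)$ if and only if \eqref{S} holds and
\begin{equation}\label{gap}
\frac f{\bar f-f}\in L^{q/(p-q)}(f),\qquad \frac g{\bar g-g}\in L^{q/(p-q)}(g),
\end{equation}
where the exponent is $\infty$ if $p=q$.
\item[(d)] Let $\epsilon fg\le\bar h\le Kfg$. If no cut is pinched, every bounded $s$ has bounded potentials. If some cut is pinched, some bounded continuous $s$ has no potentials.
\end{enumerate}
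\end{main}

Continuous positive data on compact sets satisfy $\epsilon fg\le\bar h\le Kfg$, and for them the weighted spaces are the usual ones. For such data the theorem therefore settles dual attainment in each of the classes $s\in L^p$, $1\le p\le\infty$, and $s\in C(X\times Y)$. Part (b) contains the theorem of \cite{KMS} and gives its converse:

\begin{corollary}[The Slater condition]\label{C:Slater}
If $\bar h\ge\epsilon fg$, then \eqref{Slater} implies dual attainment for all $s\in L^1(\bar h)$. If $\bar h\le Kfg$, then dual attainment for all $s\in L^1(\bar h)$ implies \eqref{Slater}.
\end{corollary}

For $p>1$, condition \eqref{Slater} is no longer necessary. Take $f=g=1$ on $[0,1]$ and $\bar h=1+x^\beta$ with $\beta>0$. Then \eqref{Slater} fails, while $h=1$ shows that \eqref{S} holds. By (c), dual attainment holds for all $s\in L^p$ exactly when $p>1+\beta$. Part (c) also allows the capacity to vanish on most of $X\times Y$: if $\bar h\le Kfg$ and $\theta\bar h\in\Gamma$ for some constant $\theta<1$, then every $s\in L^p(\bar h)$, $p<\infty$, has potentials in $L^p$. The condition in (d) is weaker than \eqref{S}. It holds, for instance, for all feasible positive data that are constant on the cells of a finite product partition, since $\rho$ then takes finitely many values.

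The obstruction in (d) is strong enough to give an exact criterion for a single smooth surplus.

\begin{corollary}[Non-degenerate surpluses]\label{C:smooth}
Let $X,Y$ be bounded, open and connected. Let $f,g,\bar h$ be continuous and positive on the closures of $X$, $Y$, $X\times Y$, with $f<\bar f$ and $g<\bar g$ a.e. Let $s\in C^2(\R^{m+n})$ satisfy $\operatorname{rank}D^2_{xy}s\ge3$ on $X\times Y$. Then $s$ has potentials if and only if \eqref{S} holds, and in that case they are bounded. If $f<\bar f$ and $g<\bar g$ throughout the closures, this happens if and only if \eqref{Slater} holds.
\end{corollary}

For example, let $f=g<8$ be smooth and positive on the closed unit cube of $\R^n$, $n\ge3$, with mass $3/4$ on a set of volume $1/4$. Let $\bar h$ be the least feasible constant capacity. Then \eqref{Slater} fails, and $\bar f=\bar g=\bar h\ge8$ by \eqref{slack}. Hence $s=-|x-y|^2$ has no potentials.

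Our strategy differs from that of \cite{KMS}, where a minimizing sequence is bounded in $L^1$ and a limit is taken among measures. We view $X\sqcup Y$ as the vertex set of the residual graph of a maximizer. Where this graph is strongly connected, approximate potentials are bounded pointwise, and their upper limit is a potential. Integrability is proved afterwards. For the converses in (b) and (c), we show that any function of finite energy is the essentially unique potential of some surplus. For (d), we follow an infinite path into a pinched cut.

Several ingredients are borrowed. Residual graphs and the structure of minimum cuts come from network flow theory \cite{AMO,PQ}; Lov\'asz \cite{Lo} developed flows on measurable spaces using the Hahn--Banach theorem and the decomposition of potentials into cuts. The passage from cut inequalities to $L^1$ estimates is that of Cheeger and Maz'ya \cite{Ch,Ma}. Measurable multipliers are obtained from pointwise limits in entropy minimization \cite{BLN,RT}, and a connectedness condition yields finite potentials for unconstrained transport in \cite{BGMS}.

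Section \ref{S2} treats complementary slackness and introduces the residual graph. Section \ref{S3} contains the estimates, and Section \ref{S4} the existence results. The converses and the corollaries are proved in Sections \ref{S5} and \ref{S6}. Section \ref{S7} lists some open questions.

\section{Complementary slackness}\label{S2}

We begin with two facts about the primal problem. They are due to Korman and McCann \cite{KM15,KM13} under slightly different hypotheses, so we recall the proofs.

\begin{lemma}[Maximizers and extreme points]\label{L:primal}
The supremum $I^*$ is attained for every $s\in L^1(\bar h)$. Moreover, $\Gamma$ contains a density of the form $\bar h1_W$.
\end{lemma}

\begin{proof}
The set $\Gamma$ is convex and closed in $L^1$. Its members are dominated by $\bar h$, and their mass outside large balls is controlled by $f$ and $g$. So $\Gamma$ is weakly compact by the Dunford--Pettis theorem. Truncating $s$ shows that $h\mapsto\iint sh$ is a uniform limit on $\Gamma$ of weakly continuous functions, so it has a maximum.

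By the Krein--Milman theorem, $\Gamma$ has an extreme point $h$. Suppose that $U=\{\delta<h<\bar h-\delta\}$ is non-null for some $\delta>0$. Near a density point of $U$ we find a non-null set $V$ and vectors $a,b$ such that $V$, $V+(a,0)$, $V+(0,b)$ and $V+(a,b)$ are disjoint subsets of $U$. The function equal to $\delta,-\delta,-\delta,\delta$ on these sets, and to zero elsewhere, has zero marginals. It can be added to or subtracted from $h$ without leaving $\Gamma$, a contradiction.
\end{proof}

For $h\in\Gamma$ and a real function $w$ on $X\times Y$, put
\[
P_h(w):=\iint\big([w]_+(\bar h-h)+[w]_-h\big)\,dxdy\in[0,\infty].
\]
Condition \eqref{CS} says that $P_h(s+u+v)=0$.

\begin{proposition}[Complementary slackness]\label{P:CS}
Let $s\in L^1(\bar h)$. For $h\in\Gamma$ and $(u,v)\in L^1(f)\oplus L^1(g)$,
\begin{equation}\label{identity}
I(u,v)=\iint sh+P_h(s+u+v).
\end{equation}
If $(u,v)$ are any potentials for $s$, then $h\in\Gamma$ is a maximizer if and only if it satisfies \eqref{CS}. In particular, an integrable pair satisfies $I(u,v)=I^*$ if and only if it is a pair of potentials.
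\end{proposition}

\begin{proof}
To get \eqref{identity}, integrate $[w]_+\bar h=wh+[w]_+(\bar h-h)+[w]_-h$ with $w=s+u+v$.

For general $u,v$ we truncate, as in \cite{BS}. Let $u_k,v_k$ be the truncations at $\pm k$. Then $[u_k+v_k]_\pm$ increases to $[u+v]_\pm$, so $P_h(u_k+v_k)\to P_h(u+v)$. Adding $s$ to the argument changes the integrand of $P_h$ by at most $|s|\bar h$. Dominated convergence, applied to this change, gives $P_h(s+u_k+v_k)\to P_h(s+u+v)$. Hence the right side of \eqref{identity} is independent of $h\in\Gamma$ for all real $u,v$. The maximizers are therefore the $h$ which minimize $P_h(s+u+v)$, whenever this quantity is finite. For potentials its minimum is zero. The last assertion follows from \eqref{identity} applied to a maximizer.
\end{proof}

\begin{lemma}[Approximate potentials]\label{L:approx}
Let $h$ be a maximizer for $s\in L^1(\bar h)$. There are bounded $u_j,v_j$ such that $[s+u_j+v_j]_+\to0$ a.e.\ on $\{h<\bar h\}$ and $[s+u_j+v_j]_-\to0$ a.e.\ on $\{h>0\}$.
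\end{lemma}

\begin{proof}
Let $\omega=fg/(1+|s|)$. On $L^1(\omega)$ define
\begin{align*}
P(w)&=\iint\big([w]_+\min\{\bar h-h,\omega\}+[w]_-\min\{h,\omega\}\big),\\
Q(w)&=\inf\{P(w+u+v): u,v\text{ bounded}\}.
\end{align*}
The functional $Q$ is sublinear and $0\le Q\le P\le\|\cdot\|_{L^1(\omega)}$. The Hahn--Banach theorem gives a function $k$ with $|k|\le\omega$ such that $\iint wk\le Q(w)$ for all $w$, with equality for $w=s$. Since $Q\le P$, we have $-h\le k\le\bar h-h$. Since $Q(u+v)=0$ for bounded $u,v$, the marginals of $k$ vanish. Thus $h+k\in\Gamma$, and $Q(s)=\iint sk\le0$ because $h$ is a maximizer. Now choose $u_j,v_j$ with $\sum_jP(s+u_j+v_j)<\infty$.
\end{proof}

If $\bar h$ is integrable, the same argument with $\omega=\bar h$, combined with \eqref{identity}, gives Levin's identity $\inf I=I^*$.

We now pass to the residual graph. Let $Z$ be the disjoint union of its two \emph{sides} $X$ and $Y$. Let $\lambda$ be the measure of mass $2$ on $Z$ equal to $f\,dx$ on $X$ and $g\,dy$ on $Y$. We identify a pair $(u,v)$ with the function $\phi$ equal to $u$ on $X$ and $-v$ on $Y$. We identify a cut $(A,B)$ with the set $S=A\cup B^c\subset Z$, and write $D(S)$, $d(S)$ and $\rho_S$. Given $h\in\Gamma$, put
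\[
r(x,y)=\frac{(\bar h-h)(x,y)}{f(x)g(y)},\quad r(y,x)=\frac{h(x,y)}{f(x)g(y)},\quad -\ell(x,y)=\ell(y,x)=s(x,y),
\]
with $r=\ell=0$ on pairs from the same side. Let $R$ be the measure on $Z\times Z$ with density $r$ relative to $\lambda\otimes\lambda$. If $r(z,z')>0$, we call $(z,z')$ an \emph{arc}, $z'$ a \emph{successor} of $z$, and $z$ a \emph{predecessor} of $z'$. When a surplus is given, $h$ will be a maximizer. Condition \eqref{CS} becomes
\begin{equation}\label{arc}
\phi(z)-\phi(z')\le\ell(z,z')\quad\text{for a.e.\ arc }(z,z'),
\end{equation}
and \eqref{slack} becomes $D(S)=R(S\times S^c)$. So $S$ is tight when almost no arc leaves it. If $\bar h\le Kfg$, the marginal constraints give
\begin{equation}\label{rho}
\rho_S(z)=\int_{S^c}r(z,z')\,d\lambda(z')-\int_Sr(z',z)\,d\lambda(z')\quad\text{for a.e.\ }z.
\end{equation}
For tight $S$, the first integral vanishes a.e.\ on $S$ and the second a.e.\ on $S^c$.

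Exchanging the roles of $X$ and $Y$ reverses all arcs and replaces $\phi$, $S$, $\rho_S$ by $-\phi$, $S^c$, $-\rho_S$. This is what we mean below by symmetry.

\begin{lemma}[Components]\label{L:comp}
There is a countable partition of $Z$ into non-null sets $T$, called components, whose unions are the trivial sets, up to null sets. Almost every arc has both ends in one component, and
\begin{equation}\label{additive}
D(S)=\sum_TD(S\cap T),\qquad d(S)=\sum_T\min\{\lambda(S\cap T),\lambda(T\setminus S)\}.
\end{equation}
\end{lemma}

\begin{proof}
A set $S$ is trivial if and only if $1_S(x)=1_S(y)$ for a.e.\ $(x,y)$ with $\bar h(x,y)>0$. Such sets form a $\sigma$-algebra. Let $N$ be the complement of the union of its $\lambda$-atoms. For each $k$ we can split $N$ into $k$ trivial sets of equal measure. Hence $\{\bar h>0\}\cap(N\times N)$ has $\lambda\otimes\lambda$-measure at most $\lambda(N)^2/k$, and is null. As $N$ is trivial, $\bar h$ then vanishes a.e.\ on $(N\cap X)\times Y$ and on $X\times(N\cap Y)$. Since $\bar f\ge f>0$ and $\bar g\ge g>0$, the set $N$ is null. The atoms are the components, and the remaining assertions follow.
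\end{proof}

\section{Coercivity}\label{S3}

Call a non-null set $T\subset Z$ \emph{irreducible} if $R(U\times(T\setminus U))>0$ whenever $U\subset T$ and both $U$ and $T\setminus U$ are non-null. Under \eqref{S} every component is irreducible, since a subset $U$ violating this would be tight and non-trivial.

Almost every point of an irreducible set $T$ has a non-null set of successors in $T$. Otherwise, as $\lambda$ has no atoms, a suitable subset $U$ of the exceptional points would violate the definition. The same holds for predecessors. This gives our substitute for compactness.

\begin{lemma}[Pointwise bound]\label{L:pointwise}
Let $T$ be irreducible. Let $\phi_j$ be real functions with $\sup_j(\phi_j(z)-\phi_j(z'))<\infty$ for a.e.\ arc $(z,z')\in T\times T$. Then $\sup_j|\phi_j(z)-\phi_j(z')|<\infty$ for $\lambda\otimes\lambda$-a.e.\ $(z,z')\in T\times T$.
\end{lemma}

\begin{proof}
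For $z_0\in T$ let $U=\{z\in T:\sup_j(\phi_j(z)-\phi_j(z_0))=\infty\}$. If $z\in U$ and $z'\in T\setminus U$, then $\sup_j(\phi_j(z)-\phi_j(z'))=\infty$. Hence $R(U\times(T\setminus U))=0$, and either $U$ or $T\setminus U$ is null. By Fubini's theorem, for a.e.\ $z_0$ almost all predecessors of $z_0$ in $T$ lie outside $U$. They form a non-null set, so $U$ is null. Thus $\sup_j(\phi_j(z)-\phi_j(z_0))<\infty$ for a.e.\ $(z,z_0)\in T\times T$. Exchanging $z$ and $z_0$ completes the proof.
\end{proof}

The next two estimates apply to potentials which are already known to exist. For a real function $\phi$ on $Z$ and $1\le p<\infty$, put
\[
E_p(\phi):=\int[\phi(z)-\phi(z')]_+^p\,dR=\iint\big([u+v]_+^p(\bar h-h)+[u+v]_-^ph\big).
\]
Tonelli's theorem gives the coarea formula
\begin{equation}\label{coarea}
E_1(\phi)=\int_{\R}D(\{\phi>t\})\,dt .
\end{equation}

\begin{lemma}[Integral bound]\label{L:L1}
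Let $\phi$ be a potential for $s\in L^1(\bar h)$ which has median $0$ on each component. Then $\kappa\|\phi\|_{L^1(\lambda)}\le\|s\|_{L^1(\bar h)}$.
\end{lemma}

\begin{proof}
By \eqref{additive}, $d(\{\phi>t\})$ equals $\lambda(\phi>t)$ for $t>0$ and $\lambda(\phi\le t)$ for $t<0$. So \eqref{coarea} and \eqref{arc} give
\[
\kappa\|\phi\|_{L^1(\lambda)}\le E_1(\phi)\le\int|\ell|\,dR=\iint|s|\bar h.\qedhere
\]
\end{proof}

\begin{lemma}[One-sided bounds]\label{L:Lp}
Let $\bar h\le Kfg$, $1\le p\le\infty$ and $s\in L^p(\bar h)$. Any potentials for $s$ satisfy
\[
u_-\in L^p(f),\quad v_-\in L^p(g),\quad u_+\in L^p(\bar f-f),\quad v_+\in L^p(\bar g-g).
\]
\end{lemma}

\begin{proof}
Choose $M$ so that $B=\{v\le M\}$ satisfies $K\int_{B^c}g\le1/2$. The first marginal of $h1_{X\times B}$ is then at least $f/2$. Where this density is positive, \eqref{CS} gives $[-u-M]_+\le|s|$. Hence $u_-\in L^p(f)$, and by symmetry $v_-\in L^p(g)$.

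Where $\bar h-h>0$, \eqref{CS} gives $u_+\le|s|+v_-$. The right side is in $L^p(\bar h)$ because $\bar g\le Kg$. The first marginal of $\bar h-h$ is $\bar f-f$, so $u_+\in L^p(\bar f-f)$. The claim for $v_+$ is symmetric.
\end{proof}

\section{Existence of optimizers}\label{S4}

We construct potentials on irreducible sets first, and then glue them together.

\begin{proposition}[Local potentials]\label{P:local}
Let $h$ be a maximizer for $s\in L^1(\bar h)$, and let $T$ be irreducible. Some real function $\phi$ on $T$ satisfies \eqref{arc} for a.e.\ arc in $T\times T$.
\end{proposition}

\begin{proof}
Lemma \ref{L:approx} gives bounded $\phi_j$ with $\limsup_j(\phi_j(z)-\phi_j(z'))\le\ell(z,z')$ for a.e.\ arc. By Lemma \ref{L:pointwise} there is $z_0\in T$ for which $\phi:=\limsup_j(\phi_j-\phi_j(z_0))$ is finite a.e.\ on $T$. Set $\phi=0$ on the exceptional set. For a.e.\ arc in $T\times T$,
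\[
\phi(z)\le\limsup_j(\phi_j(z)-\phi_j(z'))+\phi(z')\le\ell(z,z')+\phi(z').\qedhere
\]
\end{proof}

\begin{theorem}[Existence of potentials]\label{T:exist}
Let $s\in L^1(\bar h)$.
\begin{enumerate}
\item[(a)] If \eqref{S} holds, then $s$ has potentials.
\item[(b)] If $\kappa>0$, then $s$ has potentials satisfying \eqref{L1bound}.
\item[(c)] Let $\bar h\le Kfg$, $1\le q\le p<\infty$ and $s\in L^p(\bar h)$. If \eqref{S} and \eqref{gap} hold, then all potentials for $s$ lie in $L^q(f)\oplus L^q(g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Proposition \ref{P:local} to each component. Almost no arc joins two components, so the resulting function on $Z$ satisfies \eqref{arc}.

(b) Since $\kappa>0$ implies \eqref{S}, there is a potential. It remains one after we subtract a median on each component, and then Lemma \ref{L:L1} applies.

(c) The cut $(\{\bar f=f\},Y)$ is tight, hence trivial. So $a:=\bar f/f-1$ is positive a.e. By Lemma \ref{L:Lp}, $u_-\in L^p(f)\subset L^q(f)$ and $u_+^qa^{q/p}\in L^{p/q}(f)$. The first condition in \eqref{gap} says that $a^{-q/p}\in L^{p/(p-q)}(f)$. H\"older's inequality gives $u_+\in L^q(f)$. The same argument applies to $v$.
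\end{proof}

For bounded surpluses we can allow non-trivial tight cuts. In the rest of this section we assume $\epsilon fg\le\bar h\le Kfg$, so that
\begin{equation}\label{twosided}
r\le K,\qquad r(x,y)+r(y,x)\ge\epsilon .
\end{equation}
Inclusions between sets are understood up to null sets.

\begin{lemma}[Finite decomposition]\label{L:finite}
If no cut is pinched, there are tight sets $\emptyset=S_0\subset\dots\subset S_N=Z$ such that each $S_i\setminus S_{i-1}$ is either irreducible or contained in one side.
\end{lemma}

\begin{proof}
By Zorn's lemma there is a maximal chain $\mathcal C$ of tight sets. It contains $\emptyset$ and $Z$. The limit of a monotone sequence in $\mathcal C$ is tight and comparable with every member, so it belongs to $\mathcal C$. Thus $\lambda$ is an order isomorphism of $\mathcal C$ onto a compact set $\Sigma\subset[0,2]$.

For $S\subsetneq S'$ in $\mathcal C$, call the interval $[\lambda(S),\lambda(S')]$ \emph{simple} if $S'\setminus S$ lies in one side, or if no member of $\mathcal C$ lies strictly between $S$ and $S'$. In the second case $T=S'\setminus S$ is irreducible. Indeed, if $U\subset T$ and $R(U\times(T\setminus U))=0$, then $S\cup U$ is tight, so by maximality it equals $S$ or $S'$.

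We claim that for each $t\in[0,2)$ some simple interval contains $[t,t+\delta]$ with $\delta>0$. This is clear unless points of $\Sigma$ decrease strictly to $t$. In that case $t=\lambda(S)$, and members $S^k$ of $\mathcal C$ decrease strictly to $S$. Suppose that every $S^k\setminus S$ meets both sides. Since $S$ and $S^k$ are tight, \eqref{rho} gives, for a.e.\ $z\in S^k\setminus S$,
\[
\rho_S(z)=\int_{S^k\setminus S}r(z,z')\,d\lambda(z')\le K\lambda(S^k\setminus S).
\]
Almost every such $z$ lies outside some $S^l$, and then $r(z',z)=0$ for a.e.\ $z'\in S^l$. By \eqref{twosided}, $r(z,z')\ge\epsilon$ for a.e.\ $z'\in S^l\setminus S$ on the side opposite to $z$. Hence $\rho_S(z)>0$. As $\lambda(S^k\setminus S)\to0$, the cut $S$ is pinched. This contradiction shows that some $[t,\lambda(S^k)]$ is simple, which proves the claim.

By symmetry, each $t\in(0,2]$ has a left neighbourhood inside a simple interval. By compactness, finitely many simple intervals cover $[0,2]$. List the members of $\mathcal C$ corresponding to their endpoints as $S_0\subsetneq\dots\subsetneq S_N$. Each $[\lambda(S_{i-1}),\lambda(S_i)]$ lies in a simple interval, and so is itself simple.
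\end{proof}

\begin{theorem}[Bounded potentials]\label{T:bounded}
Let $\epsilon fg\le\bar h\le Kfg$, and suppose that no cut is pinched. Then every bounded $s$ has bounded potentials.
\end{theorem}

\begin{proof}
Fix a maximizer $h$, and put $T_i=S_i\setminus S_{i-1}$ with $S_i$ as in Lemma \ref{L:finite}. If $T_i$ lies in one side, it contains no arcs and we set $\phi=0$ on it. Otherwise take $\phi$ on $T_i$ from Proposition \ref{P:local}. We show that it is bounded.

By \eqref{rho}, tightness and irreducibility,
\[
\rho_{S_{i-1}}(z)=\int_{T_i}r(z,z')\,d\lambda(z')>0\quad\text{for a.e.\ }z\in T_i .
\]
Since $S_{i-1}$ is not pinched, there is $\delta>0$ such that $\rho_{S_{i-1}}\ge\delta$ a.e.\ on one of the sets $T_i\cap X$, $T_i\cap Y$. Call this set $T'$. Choose $M$ with $K\lambda(T_i\cap\{\phi>M\})<\delta$. Then a.e.\ $z\in T'$ has a non-null set of successors in $T_i\cap\{\phi\le M\}$, so $\phi\le M+\|s\|_\infty$ a.e.\ on $T'$. Almost every other point of $T_i$ has a non-null set of successors in $T'$. Hence $\phi\le M+2\|s\|_\infty$ a.e.\ on $T_i$. The lower bound follows by symmetry, using predecessors and the fact that $S_i$ is not pinched.

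Now replace $\phi$ by $\phi-iL$ on $T_i$, where $L=2\|\phi\|_\infty+\|s\|_\infty$. This preserves \eqref{arc} within each $T_i$. Almost every other arc runs from some $T_j$ to some $T_i$ with $i<j$, because the sets $S_j$ are tight. For these arcs \eqref{arc} holds by the choice of $L$.
\end{proof}

\section{From potentials to surpluses}\label{S5}

To prove necessity in (a)--(c), we build surpluses on sets which are small but which no rectangle can avoid. Call $N\subset G\subset X\times Y$ a \emph{net} of $G$ if every rectangle $A\times B$ that meets $G$ also meets $N$.

\begin{lemma}[Small nets]\label{L:net}
For every $G\subset X\times Y$, every real-valued $w\ge0$ and every $\delta>0$, there is a net $N$ of $G$ with $\iint_Nw<\delta$.
\end{lemma}

\begin{proof}
Split $G$ into countably many bounded sets on which $w$ is bounded. A union of nets of the pieces is a net of $G$, so we may assume that $G$ is bounded and $w=1$. Writing $x_1,y_1$ for the first coordinates, we claim that
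\[
\sup_{A,B}\Big|\iint_{G\cap(A\times B)}e^{itx_1y_1}\,dxdy\Big|\to0\quad\text{as }|t|\to\infty .
\]
If $G$ is a box, integrating out the other coordinates leaves $\iint a(x_1)b(y_1)e^{itx_1y_1}$, where $\|a\|_{L^2}$ and $\|b\|_{L^2}$ are bounded independently of $A,B$. By Plancherel's theorem, its modulus is at most $(2\pi/|t|)^{1/2}\|a\|_{L^2}\|b\|_{L^2}$. The claim follows, since $G$ can be approximated in measure by finite disjoint unions of boxes.

For $0<\theta<1$ let $N_{\theta,t}=\{(x,y)\in G:tx_1y_1\in[0,\theta]+\mathbf Z\}$. As in Weyl's criterion, the indicator of $[0,\theta]+\mathbf Z$ lies between trigonometric polynomials whose means are arbitrarily close to $\theta$. Therefore
\[
|N_{\theta,t}\cap(A\times B)|\to\theta\,|G\cap(A\times B)|\quad\text{as }t\to\infty,
\]
uniformly in $A,B$. For $\theta=2^{-k}$, choose $t$ so that the error is below $4^{-k}$, and call the resulting set $N_k$. A rectangle that meets $G$ meets $N_k$ for all large $k$. So $\bigcup_{k\ge k_0}N_k$ is a net, and its measure is at most $\sum_{k\ge k_0}(2^{-k}|G|+4^{-k})$. Take $k_0$ large.
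\end{proof}

\begin{proposition}[Prescribing the potential]\label{P:inverse}
Assume \eqref{S} and take $h=\bar h1_W\in\Gamma$. Let $1\le p<\infty$, with $\bar h$ integrable if $p>1$. Let $\phi$ be real-valued with $E_p(\phi)<\infty$, and let $\delta>0$. There is a surplus with
\[
\iint|s|^p\bar h\le E_p(\phi)+\delta
\]
whose potentials are exactly the functions that differ from $\phi$ by a constant a.e.\ on each component.
\end{proposition}

\begin{proof}
Let $\phi$ correspond to $(u,v)$ and put $w=u+v$. The sets $G_0=\{h<\bar h\}$ and $G_1=\{h>0\}$ are disjoint, and $E_p(\phi)=\iint_V|w|^p\bar h$ for
\[
V=(G_0\cap\{w>0\})\cup(G_1\cap\{w<0\}).
\]
Choose nets $N_i$ of $G_i$ with $\iint_{N_i}|w|^p\bar h<\delta/2$, and define $s=-w\,1_{V\cup N_0\cup N_1}$. Then $s$ obeys the stated bound, lies in $L^1(\bar h)$, and satisfies \eqref{CS}. So $\phi$ is a potential and $h$ is a maximizer. Adding constants on components preserves \eqref{arc}.

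Let $\phi'$, corresponding to $(u',v')$, be another potential, and put $\psi=\phi'-\phi$. On $N_0\cup N_1$ we have $s+u'+v'=\psi(x)-\psi(y)$. By Proposition \ref{P:CS}, $\psi(x)\le\psi(y)$ a.e.\ on $N_0$ and $\psi(x)\ge\psi(y)$ a.e.\ on $N_1$. Let $(A,B)$ be the cut corresponding to $\{\psi>t\}$. On $A\times B$ we have $\psi(x)>\psi(y)$, so this rectangle does not meet $N_0$, and hence does not meet $G_0$. In the same way $A^c\times B^c$ does not meet $G_1$. By \eqref{slack} the cut is tight, hence trivial. As $t$ is arbitrary, $\psi$ is constant a.e.\ on each component.
\end{proof}

\begin{theorem}[Necessity]\label{T:necessary}\
\begin{enumerate}
\item[(a)] If \eqref{S} fails, some $s\in\bigcap_{1\le p<\infty}L^p(\bar h)$ has no potentials.
\item[(b)] If $\kappa=0$, some $s\in L^1(\bar h)$ has no integrable potentials. If $\kappa>0$, the constant in \eqref{L1bound} is optimal.
\item[(c)] Let $\bar h\le Kfg$ and $1\le q\le p<\infty$. If \eqref{S} holds and \eqref{gap} fails, some $s\in L^p(\bar h)$ has no potentials in $L^q(f)\oplus L^q(g)$.
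\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(A,B)$ be tight and non-trivial. Suppose first that $G=(A\times B)\cap\{\bar h>0\}$ is non-null. Choose nets $N_k$ of $G$ with $\iint_{N_k}\bar h<2^{-k}$, and let $s=-\sum_kk1_{N_k}$. Then $\|s\|_{L^p(\bar h)}\le\sum_kk2^{-k/p}<\infty$. By \eqref{slack}, every $h\in\Gamma$ equals $\bar h>0$ a.e.\ on $G$. So potentials would satisfy $u+v\ge k$ a.e.\ on $N_k$. But for large $M$ the rectangle $\{u\le M\}\times\{v\le M\}$ meets $G$, and hence every $N_k$. This is a contradiction. If instead $A^c\times B^c$ meets $\{\bar h>0\}$, argue in the same way with opposite signs.

(b) By (a) we may assume \eqref{S}. Fix $h=\bar h1_W\in\Gamma$, using Lemma \ref{L:primal}. For a non-trivial $S$ of finite slack, apply Proposition \ref{P:inverse} to $\phi=1_S$. It gives a surplus of norm at most $D(S)+\delta$. By \eqref{additive}, all its potentials have norm at least $d(S)$ in $L^1(\lambda)$. This proves the optimality of $\kappa^{-1}$.

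Now let $\kappa=0$. By \eqref{additive} there are components $T_j$ and sets $S_j\subset T_j$ with $D(S_j)<2^{-j}d(S_j)$. Here $D(S_j)=R(S_j\times(T_j\setminus S_j))$, so reversing the arcs exchanges the roles of $S_j$ and $T_j\setminus S_j$. By symmetry and passage to a subsequence, we may assume that $d(S_j)=\lambda(S_j)\le\lambda(T_j)/2$, and that the $T_j$ are either all distinct or all equal.

Suppose they all equal $T$. Since $\sum_jR(S_j\times S_j^c)<\infty$, almost every arc leaves only finitely many $S_j$. So Lemma \ref{L:pointwise} applies to $\phi_j=j1_{S_j}$. It shows that for a.e.\ $(z,z')\in T\times T$ we have $1_{S_j}(z)=1_{S_j}(z')$ for large $j$. By dominated convergence $\lambda(S_j)\lambda(T\setminus S_j)\to0$, whence $\lambda(S_j)\to0$. After passing to a further subsequence, $\sum_j\lambda(S_j)<\infty$. This also holds when the $T_j$ are distinct.

In both cases, therefore,
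\[
\phi=\sum_j\frac{1_{S_j}}{\lambda(S_j)}
\]
is finite a.e., and $E_1(\phi)\le\sum_jD(S_j)/\lambda(S_j)<\infty$. Adding constants on components cannot make $\phi$ integrable. Indeed, if the $T_j$ are distinct, each contributes at least $1$ to the norm, and if they all equal $T$, then $\int_T\phi\,d\lambda=\infty$. Proposition \ref{P:inverse} now supplies the surplus.

(c) By symmetry, assume that the first condition in \eqref{gap} fails. With $a=\bar f/f-1>0$, this means $a^{-q/p}\notin L^{p/(p-q)}(f)$. By the converse of H\"older's inequality, there is $0\le w\in L^{p/q}(f)$ with $\int wa^{-q/p}f=\infty$. Put $u=w^{1/q}a^{-1/p}$ and $v=0$. Then $u\notin L^q(f)$, while
\[
E_p(\phi)=\int u^p(\bar f-f)=\int w^{p/q}f<\infty .
\]
Let $s$ be given by Proposition \ref{P:inverse}. For a.e.\ $x$ in a component $T$ we have $f(x)\le\int_{T\cap Y}\bar h\,dy\le Kf(x)\lambda(T)$, and similarly for $y\in T$. So $\lambda(T)\ge1/K$, and there are finitely many components. All potentials for $s$ thus differ from $(u,0)$ by bounded functions, and none lies in $L^q(f)\oplus L^q(g)$.
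\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Slater}]
By part (b) of the Main Theorem, we must compare \eqref{Slater} with $\kappa>0$. Let $\bar h\ge\epsilon fg$ and $h_0\in\Gamma^{\bar h/\eta}(f,g)$. Put $\tau=\min\{1,\epsilon(1-1/\eta)/2\}$ and $h=(1-\tau)h_0+\tau fg$. Both $h$ and $\bar h-h$ are at least $\tau fg$, and $h\in\Gamma$. With $a=\lambda(S\cap X)$ and $b=\lambda(S\cap Y)$, \eqref{slack} gives
\[
D(S)\ge\tau(a+b-2ab)\ge\frac\tau2(a+b)(2-a-b)\ge\frac\tau2\,d(S).
\]
Hence $\kappa\ge\tau/2$.

Conversely, let $\bar h\le Kfg$ and $\kappa>0$. Comparison with trivial cuts gives $\iint_{A\times B}\bar h\le Kd(A,B)$. So $D(A,B)\ge\theta\iint_{A\times B}\bar h$ for all cuts if $0<\theta<\min\{1,\kappa/K\}$. This is the feasibility criterion for the capacity $(1-\theta)\bar h$, and \eqref{Slater} follows.
\end{proof}

\begin{remark}[Surpluses outside $L^1(\bar h)$]
Assume $\bar h\ge\epsilon fg$ and \eqref{Slater}. Let $|s|\le a(x)+b(y)$ with $a\in L^1(f)$ and $b\in L^1(g)$, and let $h$ be a maximizer. With $h_0$ as above, put $\tilde h=\min\{\bar h,\,2h+\eta h_0+\epsilon fg\}$. This capacity satisfies the same two assumptions, and $h$ is a maximizer for it. Moreover $s\in L^1(\tilde h)$ and $\{h<\tilde h\}=\{h<\bar h\}$. So Corollary \ref{C:Slater} yields integrable $u,v$ satisfying \eqref{CS} for $\bar h$. This covers the quadratic cost between Gaussians, under any constant capacity above the least feasible one.
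\end{remark}

\section{Pinched cuts}\label{S6}

Throughout this section $\epsilon fg\le\bar h\le Kfg$. If $S$ is tight, a point where $\rho_S$ is small and positive has few successors outside $S$. It must then have many predecessors there, and this produces long paths.

A \emph{ladder} for a tight set $S$ is a sequence of non-null subsets $A_k\subset X$, $B_k\subset Y$ of $\{\rho_S>0\}$, $k\ge1$, such that
\[
\rho_S<\epsilon\lambda(A_k)\ \text{ on }B_k,\qquad\rho_S<\epsilon\lambda(B_k)\ \text{ on }A_{k+1}.
\]

\begin{lemma}[Ladder bound]\label{L:ladder}
If a bounded surplus $s$ has potentials, then every ladder satisfies
\[
\sup_N\sum_{k=1}^N\Big(\inf_{A_k\times B_k}s-\sup_{A_{k+1}\times B_k}s\Big)<\infty .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a potential, and let $a_k,b_k$ be its essential infima on $A_k,B_k$. By \eqref{rho} these sets lie in $S^c$, up to null sets, and for a.e.\ $y\in B_k$
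\[
\int_{A_k}r(y,x)\,d\lambda(x)\le\rho_S(y)<\epsilon\lambda(A_k).
\]
By \eqref{twosided}, such a $y$ has a non-null set of predecessors in $A_k$. So \eqref{arc} gives $b_k\ge a_k+\inf_{A_k\times B_k}s$. In the same way $a_{k+1}\ge b_k-\sup_{A_{k+1}\times B_k}s$.

By Lemma \ref{L:Lp} with $p=\infty$, $\phi$ is essentially bounded below on $X$ and above on $Y$. Thus $a_1>-\infty$ and $\sup_kb_k<\infty$. The $N$th sum is at most $a_{N+1}-a_1\le b_{N+1}+\sup|s|-a_1$, which proves the lemma.
\end{proof}

\begin{theorem}[Non-existence at a pinched cut]\label{T:pinched}
If some cut is pinched, there is a bounded continuous surplus on $\R^{m+n}$ which has no potentials.
\end{theorem}

\begin{proof}
By symmetry, we may assume that $S$ is tight and that $\{0<\rho_S<\delta\}$ meets both sides for all $\delta>0$. By compactness, there is a point $\xi$ in the one-point compactification of $\R^m$ all of whose neighbourhoods meet $X\cap\{0<\rho_S<\delta\}$ for all $\delta$. Let $\zeta$ be such a point for $Y$.

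We choose a ladder of compact sets in the order $A_1,B_1,A_2,\dots$, together with compactly supported continuous functions $\alpha_k,\beta_k$ taking values in $[0,1]$. To choose $A_k$, take an open neighbourhood $O$ of $\xi$ disjoint from the supports of $\alpha_1,\dots,\alpha_{k-1}$. Let $A_k\subset O\setminus\{\xi\}$ be a non-null compact subset of $X$ on which $\rho_S$ is positive and as small as the ladder requires. Let $\alpha_k$ equal $1$ on $A_k$ and have compact support in $O\setminus\{\xi\}$. Choose $B_k$ and $\beta_k$ near $\zeta$ in the same way.

The $\alpha_k$ have disjoint supports, and so do the $\beta_k$. Hence
\[
s(x,y)=\sum_k\frac1k\,\alpha_k(x)\beta_k(y)
\]
converges uniformly. It equals $1/k$ on $A_k\times B_k$ and $0$ on $A_{k+1}\times B_k$. By Lemma \ref{L:ladder} it has no potentials.
\end{proof}

This completes the proof of the Main Theorem.

\begin{proof}[Proof of Corollary \ref{C:smooth}]
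If \eqref{S} holds, potentials exist by Theorem \ref{T:exist} and are bounded by Lemma \ref{L:Lp}. For the converse, suppose that $s$ has potentials and that $(A,B)$ is tight and non-trivial. Its function $\rho$ is continuous on each side. We derive a contradiction in three steps.

\emph{Step 1: $\rho$ takes both signs on each side.} By the definitions,
\[
0=D(A,B)=\int_{B^c}g+\int_A\rho f=\int_B(\bar g-g)-\int_{A^c}\rho f .
\]
If $\rho\ge0$ on $X$, then $B^c$ is null. Hence $\rho=\bar f/f-1>0$ a.e.\ on $X$, and $A$ is null. If $\rho\le0$ on $X$, then $B$ is null. Hence $\rho=-1$ on $X$, and $A^c$ is null. In both cases the cut would be trivial. The claim for $Y$ is symmetric.

Let $\Xi$ be the relative boundary of $X\cap\{\rho>0\}$ in $X$, and $\Upsilon$ that of $Y\cap\{\rho>0\}$ in $Y$. These sets disconnect $X$ and $Y$. A relatively closed set of zero $(m-1)$-dimensional Hausdorff measure cannot disconnect a domain in $\R^m$. So $\mathcal H^{m-1}(\Xi)>0$ and $\mathcal H^{n-1}(\Upsilon)>0$.

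\emph{Step 2: for $\xi,\xi'\in\Xi$ and $\zeta,\zeta'\in\Upsilon$,}
\begin{equation}\label{cross}
s(\xi,\zeta)-s(\xi',\zeta)+s(\xi',\zeta')-s(\xi,\zeta')=0 .
\end{equation}
Otherwise, after exchanging $\xi$ and $\xi'$ if necessary, the left side equals some $\gamma>0$. By continuity, every neighbourhood of each of the four points meets $\{0<\rho<\delta\}$ for every $\delta$. So there is a ladder with $A_k,B_k$ in prescribed neighbourhoods of $\xi,\zeta$ for odd $k$, and of $\xi',\zeta'$ for even $k$. If the neighbourhoods are small, any two consecutive terms of the sum in Lemma \ref{L:ladder} add up to at least $\gamma/2$. This contradicts the lemma.

\emph{Step 3: the rank of $D^2_{xy}s$.} For $\xi\in\Xi$, let $V_\xi$ be the linear span of all limits of $(\xi_k-\xi_k')/|\xi_k-\xi_k'|$, where $\xi_k\ne\xi_k'$ tend to $\xi$ within $\Xi$. By compactness of the unit sphere, the orthogonal projection onto $V_\xi$ shrinks distances between points of $\Xi$ near $\xi$ by a factor of at most $2$. So near $\xi$, the set $\Xi$ is a Lipschitz image of a subset of $V_\xi$. Since $\mathcal H^{m-1}(\Xi)>0$, some $V_\xi$ has codimension at most one. In the same way, there is $\zeta\in\Upsilon$ whose space $V_\zeta\subset\R^n$ has codimension at most one.

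Apply \eqref{cross} to $\xi_k,\xi_k'\to\xi$ and $\zeta_k,\zeta_k'\to\zeta$, divide by $|\xi_k-\xi_k'|\,|\zeta_k-\zeta_k'|$, and let $k\to\infty$. Since $s\in C^2$, the bilinear form $D^2_{xy}s(\xi,\zeta)$ vanishes on $V_\xi\times V_\zeta$. Its rank is then at most $2$, contrary to the hypothesis.

Finally, let $f<\bar f$ and $g<\bar g$ on the closures. Then \eqref{gap} holds with $p=q=1$. By part (c) of the Main Theorem and Corollary \ref{C:Slater}, conditions \eqref{S} and \eqref{Slater} are equivalent.
\end{proof}

\section{Perspectives for future work}\label{S7}

Parts (a) and (b) of the Main Theorem hold for arbitrary densities, whereas (c) and (d) compare $\bar h$ with $fg$. Without such a comparison, Proposition \ref{P:inverse} relates the case $p>1$ to Sobolev inequalities for $E_p$ on residual graphs. We do not know how to express these through the slack $D$ alone.

Our arguments use absolute continuity of the capacity in Lemmas \ref{L:comp}, \ref{L:pointwise} and \ref{L:net}, and the graph structure is special to two marginals. It would be interesting to have exact criteria for singular capacities and for three or more marginals. Corollary \ref{C:smooth} also leaves open the quadratic cost at the least feasible capacity in dimensions one and two. In the plane, potentials can coexist with a non-trivial tight cut only if $\Xi$ and $\Upsilon$ lie in perpendicular lines, by \eqref{cross}. Do they exist in that case?

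\begin{thebibliography}{99}

\bibitem{AMO} R.K. Ahuja, T.L. Magnanti and J.B. Orlin. \emph{Network Flows}. Prentice Hall, 1993.

\bibitem{BGMS} M. Beiglb\"ock, M. Goldstern, G. Maresch and W. Schachermayer. Optimal and better transport plans. \emph{J. Funct. Anal.} {\bf 256} (2009) 1907--1927.

\bibitem{BS} M. Beiglb\"ock and W. Schachermayer. Duality for Borel measurable cost functions. \emph{Trans. Amer. Math. Soc.} {\bf 363} (2011) 4203--4224.

\bibitem{Bo} V.I. Bogachev. Kantorovich problem of optimal transportation of measures: new directions of research. \emph{Russian Math. Surveys} {\bf 77} (2022) 769--817.

\bibitem{BLN} J.M. Borwein, A.S. Lewis and R.D. Nussbaum. Entropy minimization, $DAD$ problems, and doubly stochastic kernels. \emph{J. Funct. Anal.} {\bf 123} (1994) 264--307.

\bibitem{Ch} J. Cheeger. A lower bound for the smallest eigenvalue of the Laplacian. In \emph{Problems in Analysis}, Princeton University Press, 1970, 195--199.

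\bibitem{Do} A.N. Doledenok. On a Kantorovich problem with a density constraint. \emph{Math. Notes} {\bf 104} (2018) 39--47.

\bibitem{ES} I. Ekren and H.M. Soner. Constrained optimal transport. \emph{Arch. Ration. Mech. Anal.} {\bf 227} (2018) 929--965.

\bibitem{Ga} C.M. Gamage. Capacity-constrained Wasserstein barycenters: existence, duality, and entropic regularization. arXiv:2609.19054 (2026).

\bibitem{Ke} H.G. Kellerer. Ma{\ss}theoretische Marginalprobleme. \emph{Math. Ann.} {\bf 153} (1964) 168--198.

\bibitem{KM13} J. Korman and R.J. McCann. Insights into capacity constrained optimal transport. \emph{Proc. Natl. Acad. Sci. USA} {\bf 110} (2013) 10064--10067.

\bibitem{KM15} J. Korman and R.J. McCann. Optimal transportation with capacity constraints. \emph{Trans. Amer. Math. Soc.} {\bf 367} (2015) 1501--1521.

\bibitem{KMS} J. Korman, R.J. McCann and C. Seis. Dual potentials for capacity constrained optimal transport. \emph{Calc. Var. Partial Differential Equations} {\bf 54} (2015) 573--584. arXiv:1307.7774.

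\bibitem{KMS2} J. Korman, R.J. McCann and C. Seis. An elementary approach to linear programming duality with application to capacity constrained transport. \emph{J. Convex Anal.} {\bf 22} (2015) 797--808.

\bibitem{Le} V.L. Levin. The problem of mass transfer in a topological space, and probability measures having given marginal measures on the product of two spaces. \emph{Soviet Math. Dokl.} {\bf 29} (1984) 638--643.

\bibitem{Lo} L. Lov\'asz. Flows on measurable spaces. \emph{Geom. Funct. Anal.} {\bf 31} (2021) 402--437.

\bibitem{Ma} V. Maz'ya. \emph{Sobolev Spaces}, second edition. Springer, 2011.

\bibitem{PQ} J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. \emph{Math. Programming Stud.} {\bf 13} (1980) 8--16.

\bibitem{RR} S.T. Rachev and L. R\"uschendorf. \emph{Mass Transportation Problems}, volume 1. Springer, 1998.

\bibitem{RT} L. R\"uschendorf and W. Thomsen. Note on the Schr\"odinger equation and $I$-projections. \emph{Statist. Probab. Lett.} {\bf 17} (1993) 369--375.

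\bibitem{St} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} {\bf 36} (1965) 423--439.

\end{thebibliography}

\end{document}
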